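\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{A Revelation Principle for Bayesian Persuasion over Successive Refinement Networks with Sublinear Side Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder with commitment power describes a finite memoryless source to $K$ strategic decoders. The links of positive rate are layered, as in successive refinement. Further links, of unbounded but sublinear size, reach arbitrary groups of decoders, so the observations need not be nested. We give a single-letter characterization of the outcomes that can be induced in asymptotic equilibrium. It holds when the decoders do not interact, and for arbitrary games when no decoder hears all the links of another. The usual obedience conditions are not sufficient: a decoder must still obey after learning the iterated conditional laws of its recommendation given the coarser layers. For non-interacting decoders without duplicate actions, we obtain the exact limit of the encoder's distortion under worst-case tie-breaking. Finite convex programs approximate this limit with an explicit error. On tree networks, including the Gray--Wyner network, the characterization is exact for outcomes with no excess sum rate.
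\end{abstract}

\section{Introduction}

An informed device may wish to steer several autonomous devices whose objectives differ from its own. When it can commit to a signaling rule, this is the Bayesian persuasion problem of Kamenica and Gentzkow \cite{KG}. With an unrestricted private channel to each decoder, the problem is solved by the revelation principle. The encoder recommends actions, and a joint law of state and actions can be induced exactly when no decoder gains by disobeying. These laws are the Bayes correlated equilibria of Bergemann and Morris \cite{BM}. We ask what replaces this principle when the links are shared and have limited rates.

Strategic communication under channel constraints is studied in \cite{ALB}, and Le Treust and Tomala solve the finite-alphabet problem with one decoder in \cite{LT}. Our starting point is the work of Bou Rouphael and Le Treust \cite{BL21} on the successive refinement network \cite{EC} with two decoders, one of which sees everything the other sees. In \cite{BL22}, the same authors give upper and lower bounds for the Gray--Wyner network \cite{GW}, where the observations are not nested. Without rate constraints, Galperti and Perego \cite{GP} and Babichenko et al.\ \cite{BTXZ} show that a network matters only through the inclusions between the sets of links heard by the decoders. Finally, Schieler and Cuff \cite{SC} show that a key of sublinear length hides each source symbol from an eavesdropper without side information. Together, these results suggest that a few private bits should restore the revelation principle, so that one could simply intersect the obedience conditions with the classical rate constraints.

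In this paper, we show that this is false and determine the correct condition. A decoder that hears several layers can run its decoding rule on the refinement messages it did \emph{not} receive. It thereby learns the conditional law of its recommendation given the coarser layers, the conditional law of that law given still coarser layers, and so on. We call these laws its \emph{forecasts}. In essence, no code can hide the forecasts, while a bounded number of side bits hides everything else about each symbol.

The results are as follows. Throughout, either the decoders do not interact or none of them hears all the links of another.
\begin{itemize}
\item For any number of decoders and layers, and any pattern of unbounded sublinear side links, we characterize the outcomes of asymptotic equilibria (Theorem~\ref{th:main}). On tree networks the same formula is exact for outcomes with no excess sum rate.
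\item For non-interacting decoders without duplicate actions on a layered network, we find the limit of the worst-case distortion considered in \cite{BL21} (Theorem~\ref{th:value}).
\item The region is approximated by finite convex programs with an explicit error (Theorem~\ref{th:convex}).
\end{itemize}
The forecasts can be arbitrarily expensive. In Section~\ref{sec:example}, a common rate of one bit suffices for compliant decoders, whereas strategic decoders require a common rate equal to the whole source entropy. We do not treat trees with excess rate, a case that contains the broadcast coordination problem of \cite{CPC}, nor the worst equilibrium among interacting decoders.

The converse uses a simultaneous form of Ahlswede's wringing technique \cite{A85}, known elsewhere as pinning \cite{M08,RT}. The coding scheme builds on the short keys and likelihood encoder of \cite{SC,C13}, and on the secret sharing across links of \cite{GP,BTXZ}. Iterated conditional laws are classical in probability \cite{HK}, and our random tables are finite versions of the hierarchically exchangeable arrays of \cite{AP}.

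\subsection{Notations}

All alphabets are finite, logarithms are in base $2$, and $[N]=\{1,\dots,N\}$. A set used as a subscript selects coordinates, and $V=(V_1,\dots,V_K)$. We write $\TV$ for total variation distance, and say that two laws are \emph{within} $\varepsilon$ if their distance is at most $\varepsilon$. The variable $T$ is uniform on $[n]$ and independent of the source and the code. The notation $X-Y-Z$ indicates a Markov chain.

\section{System Model}

The source $U^n$ is i.i.d.\ with a law $P_U$ of full support on $\cU$. Decoder $i\in[K]$ has action set $\cV_i$. The distortion functions $d_{\mathrm e}(u,v)$ of the encoder and $d_i(u,v)$ of the decoders are rescaled to take values in $[0,1]$.

\begin{definition}
A network has finitely many noiseless links. At blocklength $n$, link $e$ carries a message $M_e$ of $k_e(n)$ bits, where
\[
k_e(n)\to\infty,\qquad k_e(n)/n\to R_e\ge0 .
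\]
The link is \emph{wide} if $R_e>0$ and \emph{narrow} otherwise. Decoder $i$ hears a set $S_i$ of links. The sets $S_i$ are distinct, and we write $j\preceq i$ if $S_j\subseteq S_i$.

It is a \emph{tree network} if the wide links are the vertices of a tree $\cT$ with root $r$, and the wide links in each $S_i$ form the path from $r$ to some vertex $e_i$. It is \emph{layered} if moreover $\cT$ is a path starting at $r$. No condition is placed on who hears the narrow links.
\end{definition}

We only consider tree networks, and put $L=|\cT|$. We write $e'\le e$ if $e'$ lies on the path from $r$ to $e$, and use the subscripts $\le e$ and $<e$ accordingly. A set $\cA\subseteq\cT$ is \emph{rooted} if it contains the ancestors of its elements. We put $R(\cA)=\sum_{e\in\cA}R_e$.

Throughout, we assume at least one of the following.
\begin{itemize}
\item[(A)] The decoders do not interact: $d_i$ depends only on $(u,v_i)$.
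\item[(B)] No $S_i$ is contained in another $S_j$.
\end{itemize}
Condition (B) holds whenever each decoder has a link of its own, however narrow. Under (A), decoders hearing the same links can be merged by averaging their distortions, so the distinctness of the $S_i$ is no restriction.

The game is played in three steps.
\begin{itemize}
\item The encoder announces a stochastic map $\sigma$ from $\cU^n$ to tuples of messages.
\item The source and the messages are drawn.
\item Each decoder draws $V_i^n$ according to a stochastic map $\tau_i$ of the messages $M_{S_i}$.
\end{itemize}

\begin{definition}
The \emph{outcome} of $(\sigma,\tau)$ is the law of $(U_T,V_{1,T},\dots,V_{K,T})$. The long-run distortions $d^n_{\mathrm e}(\sigma,\tau)$ and $d_i^n(\sigma,\tau)$ are the expectations of $d_{\mathrm e}$ and $d_i$ under this law. The profile $\tau$ is an $\varepsilon$-\emph{equilibrium} if no decoder $i$ can lower $d_i^n$ by more than $\varepsilon$ by changing $\tau_i$. A law $Q$ is \emph{implementable} if there are encodings $\sigma_n$ and $\varepsilon_n$-equilibria, with $\varepsilon_n\to0$, whose outcomes converge to $Q$.
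\end{definition}

Under (A), decoder $i$ has a set $BR_i(\sigma)$ of exact best responses. As in \cite{BL21}, the encoder's worst-case problem is
\[
D^n_{\mathrm e}=\inf_\sigma\ \max_{\tau_i\in BR_i(\sigma),\ i\in[K]} d^n_{\mathrm e}(\sigma,\tau).
\]

\begin{definition}
The \emph{redundancy} of $\sigma$ is
\[
\rho(\sigma)=\frac1n\Big[\sum_{e\in\cT}H(M_e\mid M_{<e})-H(M_{\cT})\Big]\ge0 .
\]
On a layered network, $\rho(\sigma)=0$ for every $\sigma$ by the chain rule.
\end{definition}

\section{Main Result}

\begin{definition}
A \emph{scheme} consists of finite random variables $U\sim P_U$, $W=(W_e)_{e\in\cT}$ and $V$, such that each $V_i$ is a function of $W_{\le e_i}$ and
\begin{equation}\label{eq:factor}
P_W=\prod_{e\in\cT}P_{W_e|W_{<e}} .
\end{equation}
Its outcome is the law of $(U,V)$. On a layered network, \eqref{eq:factor} always holds.

Let $Y_i=(V_j)_{j\preceq i}$. The \emph{forecasts} $F_i=(F_{i,e})_{e\le e_i}$ of decoder $i$ are defined from $e_i$ towards the root by
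\[
F_{i,e_i}=Y_i,\qquad F_{i,e}=\Law(F_{i,c}\mid W_{\le e})\quad\text{if $c\le e_i$ is a child of $e$}.
\]
Each $F_{i,e}$ is a function of $W_{\le e}$, and so takes finitely many values.
\end{definition}

\begin{definition}
A scheme is \emph{obedient} if, for every $i$ and every function $\varphi$ with values in $\cV_i$,
\begin{equation}\label{eq:obey}
\E\, d_i(U,V)\le \E\, d_i\big(U,\varphi(F_i),V_{-i}\big).
\end{equation}
We denote by $\Q(R)$ the closure of the set of outcomes of obedient schemes such that
\begin{equation}\label{eq:rates}
I(U;W_\cA)\le R(\cA)\qquad\text{for every nonempty rooted }\cA .
\end{equation}
\end{definition}

For any variable $Z$, we say that decoder $i$ \emph{obeys given} $Z$ if \eqref{eq:obey} holds with $Z$ in place of $F_i$.

\begin{theorem}\label{th:main}
Consider a tree network satisfying (A) or (B). A law $Q$ is implementable by encodings with $\rho(\sigma_n)\to0$ if and only if $Q\in\Q(R)$. In particular:
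\begin{enumerate}
\item On a layered network, the set of implementable laws is $\Q(R)$.
\item A law with no excess sum rate, $I_Q(U;V)=R(\cT)$, is implementable if and only if it belongs to $\Q(R)$.
\end{enumerate}
\end{theorem}

Under (A), call a decoder \emph{regular} if it has a unique optimal action at a dense set of beliefs on $\cU$. This holds if the vectors $d_i(\cdot,v_i)$ are distinct, since ties then lie on finitely many hyperplanes. Regularity is preserved by merging decoders. An action is \emph{essential} if it is the unique optimum at some belief.

\begin{theorem}\label{th:value}
Consider a layered network satisfying (A), with regular decoders. Let $\Q^\star(R)$ be the region $\Q(R)$ of the game restricted to essential actions. Then
\[
\lim_{n\to\infty}D^n_{\mathrm e}=D^\star_{\mathrm e}:=\min_{Q\in\Q^\star(R)}\E_Q\,d_{\mathrm e}(U,V).
\]
For every $\varepsilon>0$, the distortion $D^\star_{\mathrm e}+\varepsilon$ is achieved for large $n$ with a number of bits on the narrow links that does not depend on $n$.
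\end{theorem}

Theorem~\ref{th:main} is proved in Sections~\ref{sec:converse} and~\ref{sec:ach}, and Theorem~\ref{th:value} in Section~\ref{sec:value}.

\subsection{Alternative Formulation}

The alphabets of a scheme are not bounded. The next formulation has fixed alphabets, and is used in both directions of the proof.

\begin{definition}
A \emph{table scheme} of order $N$ is a law of $(U,\Theta,J)$ with the following properties.
\begin{itemize}
\item $U\sim P_U$, and $J$ is uniform on $[N]^{\cT}$ and independent of $\Theta=(\Theta_1,\dots,\Theta_K)$.
\item $\Theta_i$ is a random map from the values of $J_{\le e_i}$ to $\cV_i$, and $V_i=\Theta_i(J_{\le e_i})$.
\item Each decoder $i$ obeys given $\Lambda_i=\big((\Theta_j)_{j\preceq i},J_{\le e_i}\big)$.
\end{itemize}
Let $\Q_N(R)$ be the set of outcomes of table schemes with $I(U;\Theta,J_\cA)\le R(\cA)$ for all nonempty rooted $\cA$. Define $\Q_N^+(R)$ in the same way with the bounds $R(\cA)+\eta_N$, where
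\[
\eta_N=\log\big(1+L|\cU|/N\big).
\]
\end{definition}

Table schemes of order $N$ form a polytope, on which these mutual informations are convex and continuous. Minimizing $\E\,d_{\mathrm e}$ over $\Q_N(R)$ is therefore a finite convex program.

\begin{theorem}\label{th:convex}
For a tree network satisfying (A) or (B), we have $\Q_N(R)\subseteq\Q(R)$, and every element of $\Q(R)$ is within $\eta_N/R_r$ of an element of $\Q_N(R)$.
\end{theorem}

We pass from schemes to tables by sampling. Fix a scheme. A \emph{cell} of link $e$ is a tuple $x_{\le e}$ with entries in $[N]$, and its ancestors are its prefixes. Starting at the root, fill each cell with a value drawn from $P_{W_e|W_{<e}}$, given the values in its ancestors and independently of all other draws. Call the resulting array $\Xi$. For $x\in[N]^\cT$, let $W[x]$ list the values in the cells $x_{\le e}$, $e\in\cT$. By \eqref{eq:factor}, $W[x]$ has law $P_W$ for every $x$.

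Next, draw $J$ uniformly and independently of $\Xi$, and draw $U$ from $P_{U|W}(\cdot\mid W[J])$. Let $\Theta_i(x_{\le e_i})$ be the value of $V_i$ determined by $W[x]$. Then $(U,W[J])$ has the law of $(U,W)$ and is independent of $J$. We call this the \emph{sampled experiment}.

A $\delta$-\emph{forecast} of decoder $i$ is a family $G_i=(G_{i,e})_{e\le e_i}$ in which $G_{i,e}$ is a function of $W_{\le e}$, $G_{i,e_i}=Y_i$, and the following holds. If $c\le e_i$ is a child of $e$, the alphabet of $G_{i,e}$ consists of distributions on the alphabet of $G_{i,c}$, and
\[
\E\,\TV\big(\Law(G_{i,c}\mid W_{\le e}),\,G_{i,e}\big)\le\delta .
\]
Thus $F_i$ is a $0$-forecast.

\begin{lemma}\label{lem:sample}
The sampled experiment has the following properties, whatever the law of $U$.
\begin{enumerate}
\item[(a)] $I(U;\Xi,J_\cA)\le I(U;W_\cA)+\eta_N$ for every rooted $\cA$, including $\cA=\emptyset$.
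\item[(b)] Let $G_i$ be a $\delta$-forecast and $\varphi$ a randomized function. There is a randomized function $\psi$ such that the laws of $(U,W[J],\varphi(\Lambda_i))$ and $(U,W,\psi(G_i))$ are within $LN^L\delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sample}. Note that neither bound depends on the alphabets of $W$.

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item[(a)] A table scheme is an obedient scheme, with $W_r=(\Theta,J_r)$ and $W_e=J_e$ for $e\ne r$.
\item[(b)] $\Q(R)\subseteq\Q_N^+(R)$.
\item[(c)] Every element of $\Q_N^+(R)$ is within $\eta_N/R_r$ of the outcome of a table scheme of order $N$ that satisfies \eqref{eq:rates} with strict inequalities.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variables $W_e$ are independent, so \eqref{eq:factor} holds. By induction from $e_i$ towards the root, $F_{i,e}$ is a function of $((\Theta_j)_{j\preceq i},J_{\le e})$. Hence $F_i$ is a function of $\Lambda_i$, and \eqref{eq:obey} follows.

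(b) Sample an obedient scheme satisfying \eqref{eq:rates}, and apply Lemma~\ref{lem:sample} with $G_i=F_i$. The law of $(U,\Theta,J)$ is a table scheme with the same outcome, and it meets the bounds defining $\Q_N^+(R)$. This set is compact, so it contains the closure $\Q(R)$.

(c) Take a Nash equilibrium of the game with distortions $\E\,d_i(U,\cdot)$, chosen pure under (A). Let each $\Theta_i$ be a constant map, with values drawn independently according to this equilibrium, and let $U$ be independent of $(\Theta,J)$. Under (A) or (B) this is a table scheme, and its mutual informations vanish. Mix it into the given table scheme with weight $\lambda=\min\{1,\eta_N/R_r\}$. By convexity, the new informations are at most $(1-\lambda)(R(\cA)+\eta_N)$. This is less than $R(\cA)$, because $R(\cA)\ge R_r$.
\end{proof}

Theorem~\ref{th:convex} follows at once from Lemma~\ref{lem:table}.

\section{Converse Proof of Theorem \ref{th:main}}\label{sec:converse}

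The usual identification $W_e=(M_e,T)$ is not enough. The narrow messages have to be included in $W$, and the forecasts then depend on messages that the decoder does not hear. We show that the decoder can nevertheless estimate its forecasts from $o(n)$ coordinates of sequences that it knows.

\begin{lemma}\label{lem:pin}
For $a\ge2$ and $\gamma>0$ there is a constant $C=C(a,K,\gamma)\ge1$ with the following property. Let $B^n$ be a random sequence over an alphabet of size at most $a$, and let $\mathcal X$ be a family of at most $K+1$ letterwise functions of $B^n$. Let $M$ be a random variable and $b>0$. There is a set $\Pi\subseteq[n]$ with $b+|\Pi|\log a\le Cb$ such that
\begin{equation}\label{eq:pin}
I(X_T;Z,B_\Pi\mid T,M,X_\Pi)\le\gamma
\end{equation}
for every $X^n\in\mathcal X$ and every $Z$ with $I(B^n;Z\mid M)\le b$.
\end{lemma}

The proof is in Appendix~\ref{app:pin}. The set $\Pi$ is chosen before $Z$, which is what allows the recursion below.

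Consider encodings with $\rho(\sigma_n)\to0$ and $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, whose outcomes converge to $Q$. It is enough that they exist along a subsequence of blocklengths. Fix $N$ and $\delta>0$.

\subsection{Reduction to Pure Strategies}

For each $j$, add a narrow link heard by the decoders $i\succeq j$. It carries a variable $\omega_j$ that is uniform on $[n]$ and independent of everything else. This changes neither $\preceq$ nor $\cT$. Let decoder $j$ produce $V_{j,t}$ from $\omega_j$ by the quantile function of the $t$-th marginal of $\tau_j$. The outcome and the distortion of every deviation change by $O(1/n)$.

The new links give no useful information. Under (A), they are independent of the source and the old messages. Under (B), decoder $i$ learns only $\omega_i$, which does not affect the other decoders. We may therefore assume that all strategies are pure. Decoder $i$ can then compute $Y_{i,t}=(V_{j,t})_{j\preceq i}$.

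\subsection{Auxiliary Random Variables}

Let $M_\circ$ collect the narrow messages, so that $H(M_\circ)=o(n)$. We construct sequences $B_e^n$, $e\in\cT$, from the leaves towards the root. They have the form
\[
B_{e,t}=\Big((G_{i,e,t})_{i:\,e\le e_i},\ (\Gamma_{c,t})_{c\text{ child of }e}\Big).
\]
We set $G_{i,e_i,t}=Y_{i,t}$. For a child $c$ of $e$, we choose a set $\Pi_c\subseteq[n]$ as described below, and put
\begin{align*}
\Gamma_{c,t}&=\big\langle\Law(B_{c,t}\mid M_{\le e},B_{c,\Pi_c})\big\rangle,\\
G_{i,e,t}&=\big\langle\Law(G_{i,c,t}\mid M_{\le e},G_{i,c,\Pi_c})\big\rangle\qquad\text{if }c\le e_i .
\end{align*}
Here $\langle\cdot\rangle$ rounds to a fixed finite $\delta/2$-net of the relevant simplex. All alphabets are thus fixed in advance. Their sizes are bounded by some $a\ge2$ that does not depend on $n$ or on the code.

Let $\gamma=\delta^2/2$, let $C$ be given by Lemma~\ref{lem:pin}, and put
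\[
b_1=1+n\rho(\sigma_n)+2H(M_\circ),\qquad b_{h+1}=Cb_h .
\]
Every $b_h$ is $o(n)$. If $c$ is at distance $h\ge1$ from the root, $\Pi_c$ is the set given by Lemma~\ref{lem:pin} for $B_c^n$, with $M=M_{<c}$ and $b=b_h$. The family $\mathcal X$ consists of $B_c^n$ and its components $G_{i,c}^n$. Write $Z_c=B_{c,\Pi_c}$, so that $H(Z_c)\le b_{h+1}-b_h$, and let $Z_r$ be constant. Finally, set
\[
U=U_T,\qquad V_i=V_{i,T},\qquad W_e=B_{e,T},\qquad G_{i,e}=G_{i,e,T}.
\]

The following three facts come directly from the construction, the last two by induction.
\begin{itemize}
\item[(F1)] $B_e^n$ is a function of $M_\circ$, $M_{\le e}$, and the variables $Z_c$ for the children $c$ of $e$.
\item[(F2)] $B_e^n$ is a function of $M_\circ$ and of the messages on $e$, its ancestors and its descendants.
\item[(F3)] $G_{i,e}^n$ is a function of $M_{S_i}$.
\end{itemize}
By (F1) and the independence of the source symbols, every rooted $\cA$ satisfies
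\begin{equation}\label{eq:convrate}
I(U;W_\cA)\le\frac1n I(U^n;M_\cA,M_\circ,Z_\cT)\le R(\cA)+o(1).
\end{equation}

\subsection{Forecasts and Factorization}

Fix a link $c$ at distance $h\ge1$ from the root, with parent $e$. Let $M'$ collect the messages in the subtree with root $c$. Let $M''$ collect the wide messages that are neither in $M'$ nor in $M_{<c}$. By the chain rule,
\[
H(M_{<c})+H(M'\mid M_{<c})+H(M''\mid M_{<c})\le\sum_{f\in\cT}H(M_f\mid M_{<f}),
\]
and hence $I(M';M''\mid M_{<c})\le n\rho(\sigma_n)$. Put $O_c=(M_\circ,M_{<c},M'')$. By (F2),
\[
I(B_c^n;O_c,Z_{<c}\mid M_{<c})\le I(M';M''\mid M_{<c})+2H(M_\circ)+H(Z_{<c})\le b_h .
\]
So \eqref{eq:pin} applies with $Z=(O_c,Z_{<c})$. Pinsker's inequality and the choice of the nets give
\begin{align}
\E\,\TV\big(\Law(W_c\mid T,O_c,Z_{\le c}),\,\Gamma_{c,T}\big)&\le\delta,\label{eq:c1}\\
\E\,\TV\big(\Law(G_{i,c}\mid T,O_c,Z_{\le c}),\,G_{i,e}\big)&\le\delta\qquad\text{if }c\le e_i.\label{eq:c2}
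\end{align}

Every $W_f$ with $f$ outside the subtree of $c$ is a function of $(T,O_c,Z_{\le c})$. If $f$ is not an ancestor of $c$, this is (F2). If $f$ is an ancestor, use (F1), together with (F2) for the children of $f$ that are off the path to $c$. Moreover, $\Gamma_{c,T}$ and $G_{i,e}$ are components of $W_e$. By convexity, \eqref{eq:c1} and \eqref{eq:c2} therefore remain true if we condition instead on any family of such variables $W_f$ that includes $W_e$.

Conditioning on $W_{\le e}$ in \eqref{eq:c2} shows that $G_i$ is a $\delta$-forecast. Now list the links with parents before children. By \eqref{eq:c1}, the law of $W_c$ given all earlier variables and its law given $W_{<c}$ are both within $\delta$ of $\Gamma_{c,T}$ on average. Coupling one link at a time shows that $P_W$ is within $2L\delta$ of
\[
\tilde P_W=\prod_{e\in\cT}P_{W_e|W_{<e}} .
\]
Extend $\tilde P_W$ by the channel $P_{U|W}$, defined arbitrarily off the support of $P_W$. The resulting law $\tilde P$ is within $2L\delta$ of the true law of $(U,W)$, and satisfies \eqref{eq:factor}. Each $W_{\le e}$ has the same law under both, so $G_i$ is still a $\delta$-forecast under $\tilde P$.

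\subsection{Conclusion}

Run the sampled experiment of order $N$ on $\tilde P$. The resulting law of $(U,\Theta,J)$ has the following properties.
\begin{itemize}
\item $J$ is uniform and independent of $\Theta$, and the outcome is within $2L\delta+o(1)$ of $Q$.
\item $I(U;\Theta,J_\cA)\le R(\cA)+\eta_N+o(1)+\zeta(\delta)$, where $\zeta(\delta)\to0$ as $\delta\to0$. This follows from \eqref{eq:convrate} and Lemma~\ref{lem:sample}(a). We also use the continuity of $I(U;\cdot)$ in total variation, whose modulus depends only on $|\cU|$.
\item A deviation $\varphi(\Lambda_i)$ gains at most $\varepsilon_n+2(LN^L+2L)\delta$. Indeed, Lemma~\ref{lem:sample}(b) replaces it by some $\psi(G_i)$, and we may then return from $\tilde P$ to the true law. By (F3), applying $\psi$ to $(G_{i,e,t})_{e\le e_i}$ at each stage $t$ is a feasible strategy of decoder $i$.
\end{itemize}
These laws lie in a simplex that depends on $N$ but not on $n$ or $\delta$. Take a limit point as $n\to\infty$ and then $\delta\to0$. It is a table scheme showing that $Q\in\Q_N^+(R)$. By Lemma~\ref{lem:table}, $Q$ is within $\eta_N/R_r$ of the closed set $\Q(R)$. Since $N$ is arbitrary, $Q\in\Q(R)$.

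It remains to check that the redundancy vanishes in the two cases of the theorem. On a layered network it is zero. If $I_Q(U;V)=R(\cT)$, any implementation satisfies
\[
H(M_\cT)\ge I(U^n;V^n)-o(n)\ge nI(U_T;V_T)-o(n)=nR(\cT)-o(n).
\]
Since $\sum_{e\in\cT}H(M_e)\le nR(\cT)+o(n)$, we get $\rho(\sigma_n)\to0$.\hfill$\square$

\section{Achievability Proof of Theorem \ref{th:main}}\label{sec:ach}

The next lemma does not involve the distortions. In it, the $V_i$ may be labels in arbitrary finite sets.

\begin{lemma}\label{lem:code}
Let a scheme satisfy \eqref{eq:rates} with strict inequalities, and let $\kappa>0$. For all large $n$, there are an encoding $\sigma$ with $\rho(\sigma)\le\kappa$, and functions $X_{i,t}$ of $M_{S_i}$, with the following property. For every $i$ and every strategy of decoder $i$, with output $\hat V_i^n$, there is a randomized function $\psi$ such that the laws of
\[
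(U_T,X_{1,T},\dots,X_{K,T},\hat V_{i,T})\quad\text{and}\quad(U,V_1,\dots,V_K,\psi(F_i))
\]
are within $\kappa$. The number of bits used on the narrow links does not depend on $n$.
\end{lemma}

The encoder draws the tables once and distributes them secretly. It then uses the wide links to send a pointer into the tables for each source symbol.

\subsection{Achievability Scheme}

\subsubsection{Tables}
Choose $R'_e\in(0,R_e)$ with $I(U;W_\cA)<R'(\cA)$ for all nonempty rooted $\cA$, and let $\kappa'>0$. In the sampled experiment, call a value $\xi$ of $\Xi$ \emph{good} if
\[
I(U;J_\cA\mid\Xi=\xi)<R'(\cA)\qquad\text{for all nonempty rooted }\cA .
\]
By Lemma~\ref{lem:sample}(a) with $\cA=\emptyset$ and Pinsker's inequality, $P_{U|\Xi}\to P_U$ in probability as $N\to\infty$. As a function of the random array, $H(U\mid J_\cA,\Xi=\xi)$ is an average of $N$ i.i.d.\ terms in $[0,\log|\cU|]$, one for each cell of the root. By Lemma~\ref{lem:sample}(a), its mean is at least $H(U\mid W_\cA)-\eta_N$. By Chebyshev's inequality, we can thus fix $N$ such that $\Xi$ is good with probability at least $1-\kappa'$ and $\E\,\TV(P_{U|\Xi},P_U)\le\kappa'$.

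For each $\xi$, pass $U$ through the channel given by a maximal coupling of $P_{U|\Xi=\xi}$ with $P_U$, and call the output $U'$. Then $U'\sim P_U$ is independent of $\Xi$, and $\Pr[U'\ne U]\le\kappa'$. Let $Q_\xi(\cdot\mid x)$ be the law of $U'$ given $\Xi=\xi$ and $J=x$. For good $\xi$, data processing gives
\begin{equation}\label{eq:good}
I(U';J_\cA\mid\Xi=\xi)<R'(\cA)\qquad\text{for all nonempty rooted }\cA .
\end{equation}

\subsubsection{Codebook}
Let $m=(m_e)_{e\in\cT}$, with $m_e\in[2^{\lfloor nR'_e\rfloor}]$. For every $e$ and every $m_{\le e}$, draw a codeword $J_e^n(m_{\le e})$ uniformly from $[N]^n$, all independently. Write $J_t(m)\in[N]^\cT$ for the tuple of their $t$-th letters. The same codebook serves for every value of $\Xi$.

In the \emph{ideal system}, $m$ is uniform and independent of $\Xi$. Given both, the symbols $U_t$ are independent with laws $Q_\Xi(\cdot\mid J_t(m))$.

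\begin{lemma}\label{lem:cover}
There is a sequence of codebooks for which the ideal system satisfies the following as $n\to\infty$.
\begin{enumerate}
\item[(a)] For every good $\xi$, $\TV(\Law(U^n\mid\Xi=\xi),P_U^{\otimes n})\to0$.
\item[(b)] For every rooted $\cA$, the law of $J_{\cT\setminus\cA,T}(m)$ given $(T,m_\cA)$ tends to the uniform law, in expected total variation.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cover}. We fix such codebooks.

\subsubsection{Encoding}
The encoder draws $\Xi$ independently of the source. It then draws $m$ from its conditional law given $(\Xi,U^n)$ in the ideal system, or arbitrarily if that law is undefined. It sends $m_e$ on each wide link $e$.

Identify the finite set of values of $\Theta_j$ with a cyclic group. Independently for each $j$, the encoder splits $\Theta_j$ into $|S_j|$ shares, uniform subject to having sum $\Theta_j$. It sends one share on each link of $S_j$. The shares take a bounded number of bits, so all messages fit for large $n$.

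Decoder $i$ recovers $\Theta_j$ if $j\preceq i$. Otherwise it misses a share, and the shares of $\Theta_j$ that it hears are independent uniform noise. Up to such noise, decoder $i$ therefore observes exactly $(\Theta_j)_{j\preceq i}$ and $m_{\le e_i}$. We set
\[
X_{i,t}=\Theta_i\big(J_{\le e_i,t}(m)\big).
\]

By Lemma~\ref{lem:cover}(a), the real and ideal laws of $(\Xi,U^n,m)$ are within $\kappa'+o(1)$. In particular, $m$ is within this distance of uniform. The continuity bound for entropy gives $H(m)\ge(1-\kappa')nR'(\cT)-o(n)$, so that $\rho(\sigma)\le\kappa'R(\cT)+o(1)$.

\subsection{Control of Beliefs}

Fix a strategy of decoder $i$, and work in the ideal system. Apply Lemma~\ref{lem:cover}(b) to the path $\{e:e\le e_i\}$ and to $\emptyset$. The law of $(T,m_{\le e_i},J_T(m))$ is then within $o(1)$ of a law in which $J_T(m)$ is uniform and $(T,m_{\le e_i})$ is generated from $J_{\le e_i,T}(m)$ alone. The array $\Xi$ is independent of this triple, and $U_T$ is drawn from $Q_\Xi(\cdot\mid J_T(m))$.

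It follows that the law of $(U_T,X_{1,T},\dots,X_{K,T},\hat V_{i,T})$ is within $o(1)$ of that of $(U',V,\varphi(\Lambda_i))$ in the sampled experiment, for some randomized function $\varphi$. The error is uniform over strategies. Replacing $U'$ by $U$ costs at most $\kappa'$. By Lemma~\ref{lem:sample}(b) with $\delta=0$, replacing $\varphi(\Lambda_i)$ by some $\psi(F_i)$ costs nothing. The total error in the real system is at most $2\kappa'+o(1)$. Taking $\kappa'$ small proves Lemma~\ref{lem:code}.

\subsection{Conclusion}

By Lemma~\ref{lem:table}, the outcomes of obedient schemes with strict inequalities in \eqref{eq:rates} are dense in $\Q(R)$. Apply Lemma~\ref{lem:code} to such a scheme, and let decoder $i$ play $X_i^n$. The outcome is within $\kappa$ of that of the scheme. By \eqref{eq:obey}, this profile is a $2\kappa$-equilibrium. A diagonal choice of schemes and of $\kappa$ implements any $Q\in\Q(R)$ with vanishing redundancy.\hfill$\square$

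\section{Proof of Theorem \ref{th:value}}\label{sec:value}

By regularity and continuity, some essential action is optimal at every belief. So every $\sigma$ admits best responses that use only essential actions, and these form an equilibrium of the restricted game. Section~\ref{sec:converse}, applied along a subsequence on which the outcomes converge, gives $\liminf_nD^n_{\mathrm e}\ge D^\star_{\mathrm e}$.

For the other direction, we make the recommendations strictly optimal for all decoders at once, without changing their forecasts. Take an obedient scheme of the restricted game, with strict inequalities in \eqref{eq:rates} and distortion close to $D^\star_{\mathrm e}$. It is also obedient in the full game, since an essential action is optimal at every belief. For each essential action $v$ of decoder $j$, choose a belief $q_{j,v}$ at which every other action is worse by at least $g$, where $g\in(0,1]$ is a common constant.

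Draw a flag $\Phi\in\{0,1,\dots,K,\infty\}$ independently of $W$. For a small $p>0$, its probabilities are
\[
p_j=p\,(g/2K)^{|S_j|}\quad(j\in[K]),\qquad p_\infty=\sqrt p,
\]
with the remaining mass on $0$. Define a new scheme by replacing $W_r$ with $(\Phi,W_r)$. The new label of decoder $i$ is
\[
V_i'=\begin{cases}V_i&\text{if }\Phi=0,\text{ or if }\Phi\in[K]\text{ and }i\preceq\Phi,\\ *&\text{otherwise.}\end{cases}
\]
Given $(\Phi,W)$, draw $U$ from $P_{U|W}$ if $\Phi=0$, and from $q_{j,V_j}$ if $\Phi=j\in[K]$. If $\Phi=\infty$, draw it from
\[
P_U+\sum_{j\in[K]}\frac{p_j}{p_\infty}\big(P_U-\E\,q_{j,V_j}\big).
\]
For small $p$ this is a distribution, since $P_U$ has full support, and it ensures that $U\sim P_U$. The strict rate inequalities persist for small $p$ by continuity.

The new forecasts $F_i'$ reveal whether $V_i'=*$. If $V_i'\ne*$, then $V_j'=V_j$ for all $j\preceq i$. Since $\Phi$ is independent of $W$ and belongs to the root variable, $F_i'=F_i$ on this event. Let $f$ be a value of $F_i$ with recommendation $v$, and let $v'\ne v$. Splitting according to the flag gives
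\[
\E\big[(d_i(U,v')-d_i(U,v))\mathbf 1\{F_i=f,\,V_i'\ne*\}\big]
\ge\Pr[F_i=f]\Big(p_ig-\sum_{j\succ i}p_j\Big)\ge\frac{p_ig}{2}\Pr[F_i=f].
\]
Here the flag $0$ contributes a nonnegative term by obedience, and the last step uses $|S_j|>|S_i|$ for $j\succ i$. Hence every randomized $\psi$ satisfies
\begin{equation}\label{eq:strict}
\E\big[(d_i(U,\psi(F_i'))-d_i(U,V_i'))\mathbf 1\{V_i'\ne*\}\big]\ge\frac{p_ig}{2}\Pr\big[\psi(F_i')\ne V_i',\ V_i'\ne*\big].
\end{equation}

Apply Lemma~\ref{lem:code} to the new scheme, and let $\hat V_i^n$ come from any best response. Decoder $i$ could instead play $X_{i,t}$ whenever $X_{i,t}\ne*$. Therefore
\[
\E\big[(d_i(U_T,\hat V_{i,T})-d_i(U_T,X_{i,T}))\mathbf 1\{X_{i,T}\ne*\}\big]\le0 .
\]
Together with \eqref{eq:strict}, this yields
\[
\Pr\big[\hat V_{i,T}\ne X_{i,T},\ X_{i,T}\ne*\big]\le\kappa+\frac{4\kappa}{p_ig}.
\]
Choose $p$ small, and then $\kappa$ small. For large $n$, every profile of best responses then has an outcome as close as desired to that of the original scheme. Thus $\limsup_nD^n_{\mathrm e}\le D^\star_{\mathrm e}$, with a bounded number of narrow bits for each accuracy.\hfill$\square$

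\section{Special Cases}

\subsection{One Wide Link}

Here $F_i=Y_i$, and we may take $W_r=V$. Under (B), the implementable laws are exactly the Bayes correlated equilibria with $I(U;V)\le R_r$. So the usual revelation principle survives when there is a single layer.

\subsection{Two Nested Decoders}

Let both decoders hear $r$, and let decoder 1 also hear a wide link $c$, with no other links. Under (A), Theorem~\ref{th:main} gives the conditions
\[
I(U;V_2)\le R_r,\qquad I(U;V_1,V_2)\le R_r+R_c,
\]
where decoder 2 obeys given $V_2$ and decoder 1 obeys given $(V_1,V_2)$. They are necessary by data processing and because $F_i$ contains $Y_i$. They are sufficient because the choice $W_r=V_2$, $W_c=V_1$ makes $F_{1,r}$ a function of $V_2$. This is the network of \cite{BL21}, and it explains why no forecast appears there.

\subsection{The Gray--Wyner Network}

Let there be a common link of rate $R_0>0$ and a private link of rate $R_i$ to each decoder. Then (B) holds, so the game is arbitrary.

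If all $R_i>0$, the auxiliary variable of private link $i$ can be replaced by $V_i$. Thus $\Q(R)$ is the closure of the set of laws with marginal $P_U$ that admit a variable $W$ such that:
\begin{itemize}
\item $V_1,\dots,V_K$ are independent given $W$;
\item $I(U;W,V_S)\le R_0+\sum_{i\in S}R_i$ for all $S\subseteq[K]$;
\item each decoder $i$ obeys given $(V_i,\Law(V_i\mid W))$.
\end{itemize}
For laws with no excess sum rate, this decides implementability. It is a strategic counterpart of Wyner's common information problem \cite{W75}. With two decoders and one narrow link, no restriction on the sum rate is needed, and the cardinality is bounded.

\begin{corollary}\label{cor:two}
Let $K=2$ and $R_0,R_1>0$, and let the private link of decoder 2 be narrow. A law of $(U,V_1,V_2)$ with marginal $P_U$ is implementable if and only if it admits a variable $W$, with at most $|\cU||\cV_1||\cV_2|+2$ values, such that
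\[
V_1-W-V_2,\qquad I(U;W,V_2)\le R_0,\qquad I(U;W,V_1,V_2)\le R_0+R_1,
\]
decoder 1 obeys given $(W,V_1)$, and decoder 2 obeys given $V_2$.
\end{corollary}

\begin{proof}
The network is layered. Given an obedient scheme satisfying \eqref{eq:rates}, take $W=F_{1,r}=\Law(V_1\mid W_r)$. Then $V_1-W-W_r$, and $V_2$ is a function of $W_r$, so the conditions hold. Conversely, use $(W,V_2)$ on the common link and $V_1$ on the private link of decoder 1. Then $F_{1,r}$ is a function of $W$.

The Markov condition and the obedience of decoder 1 hold separately for each value of $W$. The other conditions depend only on the outcome, on $H(U\mid W,V_2)$ and on $H(U\mid W,V_1,V_2)$. Carath\'eodory's theorem gives the cardinality bound. The set described is then compact, so taking the closure adds nothing.
\end{proof}

Under the assumptions of Theorem~\ref{th:value}, the corresponding $D^\star_{\mathrm e}$ is also the limit as $R_2\downarrow0$ of both $\liminf_nD^n_{\mathrm e}$ and $\limsup_nD^n_{\mathrm e}$. Indeed, the encoder may leave bits unused, and the converse applies to any diagonal sequence along which $R_2\to0$.

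\subsection{An Unbounded Gap}\label{sec:example}

Use the network of Corollary~\ref{cor:two}. Let $U=(A,B)$, where $B$ is binary and the numbers $\pi_a=\Pr[B=1\mid A=a]\in(0,1)$ are distinct. Decoder 2 guesses $B$ under Hamming distortion. Decoder 1 chooses a guess $\hat a$ and a bet $s\in\{0,1\}$. Before rescaling, its distortion is
\[
d_1=\mathbf 1\{\hat a\ne a\}+s(\pi_a-b).
\]
Both decoders are regular and all actions are essential. The encoder's distortion is $0$ if $V_1=(A,0)$ and $V_2=B$, and is $1$ otherwise.

This target is a Bayes correlated equilibrium. Compliant decoders can reproduce it as soon as
\begin{equation}\label{eq:coop}
R_0\ge H(B),\qquad R_0+R_1\ge H(A,B).
\end{equation}
In contrast, whatever the value of $R_1$,
\[
D^\star_{\mathrm e}=0\quad\Longleftrightarrow\quad R_0\ge H(A,B).
\]
For sufficiency, take $W=A$ in Corollary~\ref{cor:two}. For necessity, declining the bet requires $\Pr[B=1\mid W,A]\le\pi_A$. Both sides have the same mean, so they are equal. The chain $A-W-B$ then gives $\Pr[B=1\mid W]=\pi_A$. Hence $W$ determines $A$, and $R_0\ge I(U;W,B)=H(A,B)$. Since $H(B)\le1$ and $H(A)$ is arbitrary, the gap is unbounded. Without the narrow link, decoder 1 would know $V_2$, and the target could not be implemented at any rates.

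The single-letter lower bound of \cite{BL22} equals zero under \eqref{eq:coop}. To see this, take a constant common variable, give $B$ to decoder 2, and give $A$ to decoder 1 together with a rare signal sent only when $B=1$. That bound is therefore not tight when \eqref{eq:coop} holds, $R_0<H(A,B)$, and $R_2>0$ is small enough.

\appendices

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

(a) Condition on $J_\cA$ and on $W_\cA[J]=w$, and let $p=P_{U|W_\cA=w}$. The posterior $\hat p=\Law(U\mid\Xi,J_\cA)$ is the average of $P_{U|W}(\cdot\mid W[x])$ over all $x$ with $x_\cA=J_\cA$. Each term has mean $p$.

Suppose that $x$ and $x'$ differ at every minimal link of $\cT\setminus\cA$. They then use disjoint cells outside $\cA$, so their terms are independent. The remaining pairs form a fraction at most $L/N$. For such a pair, the covariance in coordinate $u$ is at most $p(u)$, since the terms lie in $[0,1]$. Thus $\operatorname{Var}\hat p(u)\le p(u)L/N$, and $\E\,\chi^2(\hat p\|p)\le L|\cU|/N$. The bound $D\le\log(1+\chi^2)$ and Jensen's inequality give
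\[
I(U;\Xi,J_\cA)-I(U;W_\cA)=\E\,D(\hat p\|p)\le\eta_N .
\]

(b) The array $\Xi$ assigns a value of $G_{i,e}$ to each cell of each link $e\le e_i$. These values and $J_{\le e_i}$ determine $\Lambda_i$, because $G_{i,e_i}=Y_i$. We simulate them from $G_i$ alone, as follows.
\begin{itemize}
\item Draw $J_{\le e_i}$ uniformly, and place $G_{i,e}$ in the cell $J_{\le e}$ for each $e\le e_i$.
\item Fill the other cells of the root with independent copies of $G_{i,r}$.
\item Fill every remaining cell, parents first, by sampling the distribution stored in its parent.
\end{itemize}
Let $\psi$ apply $\varphi$ to the result, with an arbitrary output if the result does not define valid tables.

In the true experiment, given $(U,W[J],J)$, the cells not visited by $J$ are filled from their ancestors by the kernels in \eqref{eq:factor}. Couple the two procedures cell by cell, using maximal couplings. The root cells can be made to agree. For any other cell, the true values in its ancestors have the law of $W_{\le e}$, where $e$ is the parent link. The first disagreement therefore occurs at that cell with probability at most $\delta$. There are at most $LN^L$ cells.\hfill$\square$

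\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}

Put $\beta(\Pi)=b+|\Pi|\log a$ and $h_X(\Pi)=H(X_T\mid T,M,X_\Pi)$. Each $h_X$ lies in $[0,\log a]$ and is nonincreasing in $\Pi$.

Start from $\Pi=\emptyset$. Suppose that \eqref{eq:pin} fails for some $X^n$ and $Z$, and let $Z'=(Z,B_\Pi)$. Then
\[
I(X^n;Z'\mid M,X_\Pi)\le I(B^n;Z'\mid M)\le\beta(\Pi).
\]
Draw $\nu=\lceil2\beta(\Pi)/\gamma\rceil$ independent uniform positions $T_1,\dots,T_\nu$. By the chain rule,
\[
\sum_{s=1}^\nu I\big(X_{T_s};Z'\mid M,X_\Pi,T_1,\dots,T_s,X_{T_1},\dots,X_{T_{s-1}}\big)\le\beta(\Pi).
\]
Some term is at most $\gamma/2$, and this remains so for some fixed values of $T_1,\dots,T_{s-1}$. Adding these positions to $\Pi$ gives a set $\Pi'$ with
\[
h_X(\Pi')\le H(X_T\mid T,M,X_{\Pi'},Z')+\frac\gamma2\le H(X_T\mid T,M,X_\Pi,Z')+\frac\gamma2<h_X(\Pi)-\frac\gamma2 .
\]
Moreover, $\beta(\Pi')\le(1+2\gamma^{-1}\log a)\beta(\Pi)$. Replace $\Pi$ by $\Pi'$ and repeat. Each step lowers $\sum_Xh_X$ by more than $\gamma/2$, so there are at most $2(K+1)\gamma^{-1}\log a$ steps. The lemma holds with
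\[
C=(1+2\gamma^{-1}\log a)^{2(K+1)\gamma^{-1}\log a}.
\]
\hfill$\square$

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

There are finitely many quantities to control, so it suffices to show that each tends to zero on average over the codebook. For two indices $m,m'$, let $\cA(m,m')=\{e:m_{\le e}=m'_{\le e}\}$. This set is rooted. The two indices share their codewords on it, and have independent codewords elsewhere.

(a) This is the soft covering argument of \cite{C13} on a tree. Fix a good $\xi$, and let $U^n\sim P_U^{\otimes n}$ be independent of the codebook. Let $Q_\xi(\cdot\mid x_\cA)$ be the average of $Q_\xi(\cdot\mid x)$ over the coordinates outside $\cA$, and put
\[
\ell_\cA(m)=\prod_{t=1}^n\frac{Q_\xi(U_t\mid J_{\cA,t}(m))}{P_U(U_t)} .
\]
Since $U'\sim P_U$ given $\Xi=\xi$, we have $\E[\ell_\cA(m)\mid U^n]=1$. The expected distance in (a) is $\frac12\E|\bar\ell-1|$, where $\bar\ell$ is the average of $\ell_\cT(m)$ over $m$.

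Choose $\alpha>0$ smaller than every gap in \eqref{eq:good}. Delete the term of index $m$ if $\ell_\cA(m)>2^{n(R'(\cA)-\alpha)}$ for some nonempty rooted $\cA$. The mean of the deleted part is the probability of this event when $U^n$ is the output of $Q_\xi$ with input $J^n(m)$. It tends to zero by the law of large numbers.

Now condition on $U^n$. Two truncated terms are independent if $\cA(m,m')=\emptyset$. If $\cA(m,m')=\cA\ne\emptyset$, conditioning on the shared codewords bounds the mean of their product by
\[
\E\big[\ell_\cA(m)^2\,\mathbf 1\{\ell_\cA(m)\le2^{n(R'(\cA)-\alpha)}\}\,\big|\,U^n\big]\le2^{n(R'(\cA)-\alpha)} .
\]
Such pairs form a fraction at most $2^{L-nR'(\cA)}$. The conditional variance of the truncated average is thus at most $2^{2L-n\alpha}$. It follows that $\E|\bar\ell-1|\to0$.

(b) Fix $t$, $m_\cA$ and $x\in[N]^{\cT\setminus\cA}$. The conditional probability of $x$ is the average of $\mathbf 1\{J_{\cT\setminus\cA,t}(m)=x\}$ over $m_{\cT\setminus\cA}$. Each indicator has mean $N^{-|\cT\setminus\cA|}$. Two indicators are independent unless their indices agree at some minimal link of $\cT\setminus\cA$. Since every $R'_e$ is positive, the fraction of such pairs tends to zero. So the variance tends to zero, uniformly in $t$ and $m_\cA$.\hfill$\square$

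\begin{thebibliography}{99}
\bibitem{KG} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol.~101, no.~6, 2011.
\bibitem{BM} D. Bergemann and S. Morris, ``Bayes correlated equilibrium and the comparison of information structures in games,'' \emph{Theoret. Econ.}, vol.~11, no.~2, 2016.
\bibitem{ALB} E. Akyol, C. Langbort, and T. Ba\c{s}ar, ``Information-theoretic approach to strategic communication as a hierarchical game,'' \emph{Proc. IEEE}, vol.~105, no.~2, 2017.
\bibitem{LT} M. Le Treust and T. Tomala, ``Persuasion with limited communication capacity,'' \emph{J. Econ. Theory}, vol.~184, 2019.
\bibitem{BL21} R. Bou Rouphael and M. Le Treust, ``Strategic successive refinement coding for Bayesian persuasion with two decoders,'' arXiv:2105.06201, 2021.
\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, 1991.
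\bibitem{BL22} R. Bou Rouphael and M. Le Treust, ``Strategic communication with cost-dependent decoders via the Gray--Wyner network,'' arXiv:2208.09749, 2022.
\bibitem{GW} R. M. Gray and A. D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, 1974.
\bibitem{GP} S. Galperti and J. Perego, ``Games with information constraints: Seeds and spillovers,'' \emph{Theoret. Econ.}, 2025.
\bibitem{BTXZ} Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi, ``Multi-channel Bayesian persuasion,'' arXiv:2111.09789, 2021.
\bibitem{SC} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.
\bibitem{CPC} P. Cuff, H. Permuter, and T. M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{A85} R. Ahlswede, ``The rate-distortion region for multiple descriptions without excess rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.
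\bibitem{M08} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM--SIAM SODA}, 2012.
\bibitem{C13} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{HK} D. N. Hoover and H. J. Keisler, ``Adapted probability distributions,'' \emph{Trans. Amer. Math. Soc.}, vol.~286, no.~1, 1984.
\bibitem{AP} T. Austin and D. Panchenko, ``A hierarchical version of the de Finetti and Aldous--Hoover representations,'' \emph{Probab. Theory Related Fields}, vol.~159, 2014.
\bibitem{W75} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\end{thebibliography}

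\end{document}
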